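\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{Mixing Rates That No Substitution Can Improve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a(n)$ decrease to zero, with $|\log a(n)|=O(n^\theta)$ for some $\theta<1$. A two-valued, strictly stationary process is constructed whose maximal correlation coefficients, and hence its strong mixing coefficients, are eventually at most $a(n)$, while every strictly stationary process having it as a factor satisfies $\alpha(n)\ge c_0\,a((1+\epsilon)n)$ for each $\epsilon>0$ and all large $n$. Here $c_0>0$ is an absolute constant and the factor map is arbitrary. For general subexponential rates the lower bound is obtained for infinitely many $n$. As an application, if $a(2n)/a(n)$ is bounded away from zero, then all functions of processes with strong mixing rate $O(a)$ are functions of processes with rate $O(b)$ if and only if $a=O(b)$.
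\end{abstract}

\section{Introduction}

Let $\mathcal X=(X_t)_{t\in\ZZ}$ be a strictly stationary process. A common first step towards a limit theorem for $\mathcal X$ is to write
\begin{equation}\label{eq:factor}
X_t=f\big((U_{t+s})_{s\in\ZZ}\big)\qquad(t\in\ZZ)
\end{equation}
with a more convenient stationary process $\mathcal U$, and to impose the mixing hypotheses on $\mathcal U$. The invariance principle of Berkes and Philipp \cite{BP} is stated for such functions of mixing processes. Denker \cite{D} showed that $\mathcal U$ can always be given uniform marginals with no loss in the mixing rates, and used this to remove a continuity assumption from the theorem of Philipp and Pinzur \cite{PP}. This note asks whether one can gain. If both $f$ and $\mathcal U$ are left free, can the rate be improved?

Often the gain is total. A finite-state process which is absolutely regular or uniformly mixing, however slowly, is isomorphic to an independent process (Friedman and Ornstein \cite{FO}). The same holds for finite-state processes with a superexponential rate of strong mixing (Martin \cite{M}), and even for some processes which are not strongly mixing at all (Smorodinsky \cite{S}). So examples with prescribed coefficients, such as those of Bradley \cite{B2}, do not by themselves restrict other representations. The closest earlier problem is Ornstein's question whether every finite-state, strongly mixing process is Bernoulli (see \cite[Question 4]{B1}). A counterexample to it excludes independent $\mathcal U$. It does not exclude, for instance, that all strongly mixing processes are functions of processes with summable coefficients.

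We show that no such reduction is possible, and we obtain matching upper and lower bounds. For every $s>0$ there is a two-valued process with $\alpha(n)=O(n^{-s})$ such that, in every representation (\ref{eq:factor}), the coefficients of $\mathcal U$ are at least a constant multiple of $n^{-s}$. Stretched exponential rates are treated up to a factor $1+o(1)$ in the time variable, and all other subexponential rates along a subsequence. In particular the examples are not Bernoulli. The main point, however, is the quantitative bound for dependent $\mathcal U$.

The idea of the construction is as follows. Place long random letters at sparse random times, and let certain pairs of letters at distance about $n$ satisfy a bilinear equation. The alphabet can be chosen so that the maximal correlation of such a pair is about $a(n)$. Any process from which the two letters can be guessed locally then has a strong mixing coefficient of at least this order. To make the guess possible from an approximate copy of $\mathcal X$, the letters are protected by an error-correcting code, and infinitely many such codes are nested. A code by itself would create strong dependence over its whole length. We therefore use it to prescribe the differences $x_t-x_{t-W}$, for a large $W$, and add a filtered sparse noise. This has the effect of lengthening every gap between past and future by a fixed fraction of $W$.

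Several ingredients are borrowed. Nesting codes with summable losses goes back to Ornstein \cite{O}, and our codes come from the usual random coding argument. The noise filter uses the relation between linear codes and distributions with small Fourier coefficients (cf.\ Naor and Naor \cite{NN}). The estimate for the bilinear equation is Lindsey's lemma. The last covariance estimate is a variant of the Hilbert space inequality of Dehling and Philipp \cite{DP}.

As an application we determine, for rates with $\inf a(2n)/a(n)>0$, exactly when one class of functions of mixing processes is contained in another. For these rates the conservation of $\alpha(n)$ in Denker's theorem is best possible up to a constant factor, even if arbitrary factor maps are admitted. The problem on invariance principles left open in \cite{D} is not treated here.

\section{The main result and an application}

All processes are strictly stationary, indexed by $\ZZ$, and take values in standard Borel spaces. We call $\mathcal X$ a factor (or a function) of $\mathcal U$ if (\ref{eq:factor}), for some measurable $f$, defines a process with the law of $\mathcal X$. For $\sigma$-fields $\mathcal A$ and $\mathcal B$ put
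\begin{align*}
\alpha(\mathcal A,\mathcal B)&=\sup\{|\PP(A\cap B)-\PP(A)\PP(B)|:\ A\in\mathcal A,\ B\in\mathcal B\},\\
\rho(\mathcal A,\mathcal B)&=\sup\{|\operatorname{Corr}(f,h)|:\ f\in L^2(\mathcal A),\ h\in L^2(\mathcal B)\}.
\end{align*}
Their values for $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge n)$ are denoted by $\alpha_{\mathcal X}(n)$ and $\rho_{\mathcal X}(n)$. Recall that $4\alpha\le\rho$. For $\{0,1\}$-valued processes, $\bar d(\mathcal X,\hat{\mathcal X})$ is the infimum of $\PP(X_0\ne\hat X_0)$ over all stationary couplings.

A \emph{rate} is a sequence $1\ge a(1)\ge a(2)\ge\dots>0$ tending to zero. Non-integer arguments of rates and mixing coefficients are rounded up.

\begin{theorem}\label{thm}
There is an absolute constant $c_0>0$ with the following property. For every rate $a$ with $|\log a(n)|=o(n)$ there is a $\{0,1\}$-valued process $\mathcal X$ such that
\begin{equation}\label{eq:upper}
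4\alpha_{\mathcal X}(n)\le\rho_{\mathcal X}(n)\le a(n)\qquad\text{for all large }n,
\end{equation}
and such that, for every process $\mathcal U$ having $\mathcal X$ as a factor and every $\epsilon>0$,
\begin{equation}\label{eq:lower}
\alpha_{\mathcal U}(n)\ge c_0\,a((1+\epsilon)n)
\end{equation}
for infinitely many $n$. Moreover, either of the following can be arranged.
\begin{description}
\item[(a)] If $|\log a(n)|=O(n^\theta)$ for some $\theta<1$, then $\mathcal X$ can be chosen so that, for all such $\mathcal U$ and $\epsilon$, (\ref{eq:lower}) holds for all large $n$.
\item[(b)] Without this further assumption, $\mathcal X$ can be chosen so that, for all such $\mathcal U$ and $\epsilon$, also $\alpha_{\mathcal U}(n)\ge a(n)^{1+\epsilon}$ for infinitely many $n$.
\end{description}
The lower bounds remain true if $\mathcal U$ merely has a $\{0,1\}$-valued factor at $\bar d$-distance less than $\delta_0=10^{-60}$ from $\mathcal X$.
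\end{theorem}

Some restriction on $a$ is necessary, since by Martin's theorem the statement fails for superexponential rates.

We turn to the application. For a positive sequence $b$, let $\mathcal M(b)$ be the class of all factors of processes $\mathcal U$ with $\alpha_{\mathcal U}(n)=O(b(n))$.

\begin{corollary}\label{cor}
Let $a$ be a rate with $\inf_n a(2n)/a(n)>0$. There is a two-valued process $\mathcal X$ with $\rho_{\mathcal X}=O(a)$ which belongs to $\mathcal M(b)$ if and only if $a=O(b)$. Consequently
$$\mathcal M(a)\subset\mathcal M(b)\quad\Longleftrightarrow\quad a=O(b).$$
The same holds if the classes are defined with $\rho$ in place of $\alpha$.
\end{corollary}

\begin{proof}
The hypothesis gives $|\log a(n)|=O(\log n)$. Apply part (a) with $\epsilon=1$, and use $4\alpha\le\rho$.
\end{proof}

For example, there is a process with $\rho(n)=O(1/(n\log n))$ which is not a function of any process with $\sum\alpha(n)<\infty$. Also, the number $\sup\{s:\mathcal X\in\mathcal M(n^{-s})\}$ is an isomorphism invariant, and it takes every value in $(0,\infty)$ on two-valued $\rho$-mixing processes.

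We recall the part of Denker's theorem that concerns us.

\begin{theorem}[\cite{D}]
Every real-valued, strongly mixing process is a factor of a process with uniformly distributed marginals and the same strong mixing coefficients.
\end{theorem}

Applying it to the process of Corollary \ref{cor} gives

\begin{corollary}
Let $a$ be a rate with $\inf_n a(2n)/a(n)>0$. There is a process $\mathcal V$ with uniformly distributed marginals and $\alpha_{\mathcal V}(n)\asymp a(n)$, such that $\alpha_{\mathcal V}=O(\alpha_{\mathcal U})$ for every process $\mathcal U$ having $\mathcal V$ as a factor.
\end{corollary}

\section{The proof of the theorem}

Intervals are intervals of integers. For a process $x$ and $g\ge0$ we write $r_x(g)=\rho_x(g+1)$, so that $g$ is the number of omitted coordinates. Two standard facts will be used. The first is the inequality $|\Cov(f,h)|\le4\alpha(\sigma(f),\sigma(h))\|f\|_\infty\|h\|_\infty$. The second is the theorem of Cs\'aki and Fischer (see \cite[Section 5]{B1}): if the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ $(i=1,2,\dots)$ are independent, then
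\begin{equation}\label{eq:CF}
\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i).
\end{equation}

Put $\kappa(n)=1+|\log a(n)|$ and, for $k\ge0$,
$$K_k=2^k\,10^{10},\qquad p_k=K_k^{-4},\qquad P_k=p_0\cdots p_{k-1}\quad(P_0=1).$$
Let $\epsilon_0=10^{-7}$ and $B=K_0^3$. Fix a prime $Q$ with $B^2/\epsilon_0^3=10^{81}\le Q\le10^{82}$.

We need integers $m_k$ and nonempty finite sets $S_k\subset\mathbb N$. The number $m_k$ will be the length of the $k$-th code, and $S_k$ the set of distances at which this code carries dependence. With $m_{-1}=K_0^{10}$ and $N_k=2K_km_k/P_k$, we require for all $k\ge0$ that
\begin{gather}
m_k\ge K_km_{k-1},\label{c1}\\
K_kN_k\le n\le m_k^{3/2}\qquad(n\in S_k),\label{c2}\\
\sum_{n\in S_k}\kappa(n)\le m_k/K_k^4,\label{c3}\\
\kappa(g)\le P_{k+3}\,g\qquad(g\ge m_k).\label{c4}
\end{gather}
Note that (\ref{c1}) implies $m_{k-1}\ge K_k^{10}$ for all $k\ge0$.

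\begin{lemma}\label{lem:par}
Conditions (\ref{c1})--(\ref{c4}) can be met as follows.
\begin{description}
\item[(a)] If $\kappa(n)=O(n^\theta)$ with $\theta<1$, they can be met so that the ratios of consecutive elements of $\bigcup_kS_k$ tend to $1$.
\item[(b)] If $\kappa(n)=o(n)$, they can be met with $S_k=\{n_k\}$, where $\kappa(n_k)/n_k\le\kappa(n)/n$ for all $n\le n_k$.
\end{description}
\end{lemma}

\begin{proof}
(a) Choose $\beta>1$ with $\beta^2\le3/2$ and $\beta^2(1+\theta)<2$. Put $m_k=\lceil M^{\beta^k}\rceil$, and let $S_k$ consist of the multiples of $N_k$ in $[K_kN_k,K_{k+1}N_{k+1})$. The successor in $\bigcup_jS_j$ of an element $n\in S_k$ is at most $(1+1/K_k)n$.

Since $\log(1/P_{k+3})=O((k+1)^2)$, for any $\eta>0$ and all large $M$ we have $1/P_{k+3}\le m_k^\eta$ for every $k$. Take $\eta$ small and then $M$ large. This gives (\ref{c1}) and (\ref{c4}). It also gives $K_{k+1}N_{k+1}\le m_{k+1}/P_{k+2}\le m_k^{\beta^2}$, hence (\ref{c2}). Finally $|S_k|\le m_k^{\beta^2-1}$, so the sum in (\ref{c3}) is $O(m_k^{\beta^2(1+\theta)-1})$. This is at most $m_k^{1-\eta}\le m_k/K_k^4$.

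(b) The sequence $\kappa(n)/n$ is positive and tends to zero, so it attains a new minimum infinitely often. Choose $n_k$ successively among these places and put $m_k=\lfloor P_kn_k/(2K_k^2)\rfloor$. All four conditions hold once $n_k$ is large enough.
\end{proof}

Until the end of Lemma \ref{lem:code} we fix $k$ and write $m=m_k$, $p=p_k$. We first define the process of letters. For $n\in S_k$ put
$$t_n=\lfloor(1-1/K_k)n\rfloor,\qquad L_n=\lfloor P_kt_n\rfloor.$$
By (\ref{c2}), $L_n>6m$. Let $d_n\ge1$ be the least integer with $Q^{-d_n/2}\le a(n)/2$, and set
$$V_n=\FF_Q^{d_n}\times\FF_Q,\qquad
\Gamma_n=\{((u,i),(v,j))\in V_n^2:\ j=i+\langle u,v\rangle\}.$$
The uniform distribution on $\Gamma_n$ has uniform marginals, and
\begin{equation}\label{eq:V}
|\Gamma_n|=|V_n|^2/Q,\qquad |V_n|^{1/2}\le2Q/a(n).
\end{equation}
A \emph{letter} is an element of $Z_k=\prod_{n\in S_k}V_n^2$.

Declare each $t\in\ZZ$ a \emph{marker}, independently, with probability $1/m$. Two markers $s<s'$ are \emph{$n$-partners} if $|s'-s-L_n|\le m$ and neither has another marker within distance $2m$. A marker has at most one $n$-partner on each side.

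Put $z_t=*$ if $t$ is not a marker. At a marker, $z_t$ is a letter $(\xi_t^n,\eta_t^n)_{n\in S_k}$, chosen as follows. Given the markers, $(\xi_s^n,\eta_{s'}^n)$ is uniform on $\Gamma_n$ whenever $s<s'$ are $n$-partners. Every remaining component is uniform on its $V_n$. All these pairs and remaining components are conditionally independent. The process $z$ is stationary.

\begin{lemma}\label{lem:z}
For $g\ge0$,
$$r_z(g+4m)\le\lambda_k(g):=\max\{a(n)/2:\ n\in S_k,\ L_n>g\},$$
where an empty maximum is zero.
\end{lemma}

\begin{proof}
Consider first a uniform point of $\Gamma_n$, so that $u,v,i$ are independent and uniform. Let $\zeta$ be a primitive $Q$-th root of unity. Expand two centered functions on $V_n$ as $f=\sum_{q\in\FF_Q}f_q(u)\zeta^{qi}$ and $h=\sum_{q\in\FF_Q}h_q(v)\zeta^{qj}$. Then
$$\EE f\bar h=\sum_q\EE\big[f_q(u)\overline{h_q(v)}\zeta^{-q\langle u,v\rangle}\big].$$
The term $q=0$ vanishes. By Plancherel's formula every other term has modulus at most $Q^{-d_n/2}\|f_q\|_2\|h_q\|_2$. So the two components have maximal correlation at most $a(n)/2$.

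Now let $f$ be a function of $(z_t)_{t\le0}$ and $h$ a function of $(z_t)_{t>g+4m}$. Let $\mathcal D$ be the $\sigma$-field of the markers. Then $\EE(f|\mathcal D)$ depends only on the markers at times $\le2m$, and $\EE(h|\mathcal D)$ only on those at times $>g+2m$. These two variables are independent, so $\Cov(f,h)=\EE\Cov(f,h|\mathcal D)$. A pair of $n$-partners can have one member on each side of the gap only if $L_n>g$. Hence (\ref{eq:CF}) gives
$$|\Cov(f,h|\mathcal D)|\le\lambda_k(g)\Var(f|\mathcal D)^{1/2}\Var(h|\mathcal D)^{1/2},$$
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next lemma provides the noise filter. Its proof is given in the Appendix.

\begin{lemma}\label{lem:filter}
There are $b_0,\dots,b_m\in\FF_2^{20}$ with the following property. If $\chi\in\FF_2^{\ZZ}$ is nonzero and $6m$-periodic, and $g\ge0$, then $\sum_{i=0}^m\chi_{j+i}b_i\ne0$ for at least $g/12$ indices $j\in[1,5m+g]$.
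\end{lemma}

We now describe \emph{step $k$}, which turns an $\FF_2$-valued process $x^+$ into another one, $x$. Take the following objects, independent of each other and of $x^+$:
\begin{itemize}
\item the process $z$;
\item independent $e_t\in\{0,1\}$ with $\PP(e_t=1)=p$;
\item independent $\omega_t\in\FF_2^{20}$, each set to $0$ with probability $1-p$ and otherwise drawn uniformly;
\item independent fair bits $x_t$, $t\in(-6m,0]$.
\end{itemize}
Define the \emph{clock} $\tau$ by $\tau(0)=0$ and $\tau(t)-\tau(t-1)=e_t$. Put $c_t=x^+_{\tau(t)}$ if $e_t=1$, and $c_t=*$ otherwise. Let $y_t=(c_t,z_t)$, and call $Y_t=(y_{t-m},\dots,y_{t+m})$ the \emph{window} at $t$. Given an $\FF_2$-valued function $F$ on the set of possible windows, extend $x$ to $\ZZ$ by
\begin{equation}\label{eq:rec}
x_t=x_{t-6m}+\sum_{i=0}^m\langle b_i,\omega_{t-i}\rangle+F(Y_t).
\end{equation}

The process $(e_t,x^+_{\tau(t)})$ is stationary because $e$ is independent of $x^+$. Given $(x^+,z,e,\omega)$, the sequence $x$ is uniform among the $2^{6m}$ solutions of (\ref{eq:rec}). Hence $(x_t,y_t,\omega_t)$ is stationary, and any $6m$ consecutive values of $x$ are uniform and independent of $(y,\omega)$. For the same reasons, if $(x^+_t,w_t)$ is a stationary process independent of the four objects above, then $(x_t,w_{\tau(t)})$ is stationary.

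\begin{lemma}\label{lem:step}
For every $F$ and $g\ge0$,
$$r_x(g)\le\max\{e^{-pg/12},\ \lambda_k(g),\ \EE\,r_{x^+}(G)\},$$
where $G$ has the binomial distribution $\Bin(g+4m,p)$.
\end{lemma}

\begin{proof}
Let $f$ and $h$ be centered, square integrable functions of $(x_t)_{t\le0}$ and $(x_t)_{t>g}$, respectively. For $6m$-periodic $\chi\in\FF_2^\ZZ$ put
$$\sigma_\chi=\sum_{-6m<t\le0}\chi_tx_t,\qquad
\sigma'_\chi=\sum_{g<t\le g+6m}\chi_tx_t.$$
Solving (\ref{eq:rec}) backwards and forwards, we can expand
$$f=\sum_\chi f_\chi(-1)^{\sigma_\chi},\qquad h=\sum_\chi h_\chi(-1)^{\sigma'_\chi}.$$
Here $f_\chi$ is a function of $(\omega_t)_{t\le0}$ and $(y_t)_{t\le m}$, and $h_\chi$ is a function of $(y_t,\omega_t)_{t>g+5m}$. Moreover $\sum\|f_\chi\|_2^2=\|f\|_2^2$ and $\sum\|h_\chi\|_2^2=\|h\|_2^2$. By (\ref{eq:rec}),
$$\sigma'_\chi-\sigma_\chi=\Theta_\chi:=\sum_{t=1}^{g+6m}\chi_t\Big(\sum_{i=0}^m\langle b_i,\omega_{t-i}\rangle+F(Y_t)\Big).$$
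Integrating over the initial bits gives $\EE fh=\sum_\chi\EE[f_\chi h_\chi(-1)^{\Theta_\chi}]$.

For $j\in[1,5m+g]$ the variable $\omega_j$ occurs neither in $f_\chi$ nor in $h_\chi$. It enters $\Theta_\chi$ through the term $\langle\sum_i\chi_{j+i}b_i,\omega_j\rangle$. Also $\EE(-1)^{\langle v,\omega_j\rangle}=1-p$ for $v\ne0$. By Lemma \ref{lem:filter}, a summand with $\chi\ne0$ therefore has modulus at most $e^{-pg/12}\|f_\chi\|_2\|h_\chi\|_2$.

The functions $f_0$ and $h_0$ are centered. By (\ref{eq:CF}),
$$|\EE f_0h_0|\le\max\{r_c(g+4m),r_z(g+4m)\}\,\|f_0\|_2\|h_0\|_2.$$
In view of Lemma \ref{lem:z} and the Cauchy--Schwarz inequality, it remains to show that $r_c(s)\le\EE\,r_{x^+}(\tau(s))$ for $s\ge0$. Condition on $\tau(s)=j$. This changes neither the law of $(c_t)_{t\le0}$ nor that of $(c_t)_{t>s}$. The former is a function of $(e_t,x^+_t)_{t\le0}$, and the latter is a function of $(e_t)_{t>s}$ and $(x^+_t)_{t>j}$. By (\ref{eq:CF}) their conditional maximal correlation is at most $r_{x^+}(j)$. Now average over $j$.
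\end{proof}

Next we choose $F$. Let $K$ be one of the two numbers $K_0$ and $K_k$. The value $K_k$ will make the losses in successive steps summable. The value $K_0$ will keep $c_0$ independent of $k$.

Call a pair of words $(y,\omega)$, indexed by $(-2m,(K+3)m]$, \emph{$K$-admissible} if
\begin{itemize}
\item $(c_t,\omega_t)\ne(*,0)$ for at most $m/K$ indices $t$;
\item $z_t\ne*$ for at most $K^3$ indices $t$;
\item the windows $Y_t$, $t\in(-m,(K+2)m]$, are pairwise different.
\end{itemize}

\begin{lemma}\label{lem:adm}
There are at most $2^m$ $K$-admissible pairs. Whatever the law of $x^+$, the pair produced in step $k$ is $K$-admissible with probability at least $1-1/K$.
\end{lemma}

\begin{proof}
The index set has at most $2Km$ elements, and $(c_t,\omega_t)$ takes fewer than $2^{22}$ values. The bound $\sum_{i\le s}\binom Ni\le(eN/s)^s$ shows that there are at most $(2^{25}K^2)^{m/K}\le2^{m/2}$ choices for $(c,\omega)$. By (\ref{eq:V}) and (\ref{c3}),
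$$\log_2|Z_k|\le1100\sum_{n\in S_k}\kappa(n)\le1100\,m/K_k^4.$$
Since $m\ge K_k^{10}$, the number of choices for $z$ is at most $(1+2Km|Z_k|)^{K^3}\le2^{m/2}$.

By Markov's inequality the first two conditions fail with probability at most $4/K^2$ and $2/K^2$. Equality of two given windows forces $2m+1$ of the variables $e_t$ to equal specified earlier ones, which has probability at most $(1-p)^{2m+1}$. So the third condition fails with probability at most $(2Km)^2e^{-2pm}\le1/K^2$; here we use $pm\ge m^{3/5}$. The sum of the three bounds is less than $1/K$.
\end{proof}

Put
$$\ell=\ell_k=\lceil\sqrt{m_{k-1}}\,\rceil,\qquad R=R_k=K_km_{k-1},\qquad J=J_k(K)=\lfloor Km/(3\ell)\rfloor.$$
By (\ref{c1}) we have $K_k^5\le\ell\le m/2$, $R\le\min(m,\ell^4)$ and $J\ge Km/(6\ell)$.

\begin{lemma}\label{lem:code}
There is an $F$ with the following property, for both $K=K_0$ and $K=K_k$. Let $(y,\omega)$ and $(y',\omega')$ be $K$-admissible. Let $x$ and $x'$ be words indexed by $(-7m,(K+2)m]$ which satisfy the corresponding recursions (\ref{eq:rec}) for $t>-m$. Let $0=s_0\le\dots\le s_J\le Km$ and $0=s'_0\le\dots\le s'_J\le Km$. Then fewer than $16m/\ell$ indices $j\in[0,J)$ have all of the following properties:
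\begin{description}
\item[(i)] $s_{j+1}-s_j\ge\ell$;
\item[(ii)] for some $|u_j|\le R$ one has $x_{s_j+i}=x'_{s'_j+u_j+i}$ for all $i\in[1,\ell]$;
\item[(iii)] no window $Y_t$ with $t\in(s_j,s_j+\ell]$ occurs among the windows $Y'_{t'}$, $t'\in(-m,(K+2)m]$.
\end{description}
\end{lemma}

\begin{proof}
Let the values of $F$ be independent fair bits. Fix $K$ and the following data: the two admissible pairs, the first $6m$ bits of $x$ and of $x'$, the sequences $s$ and $s'$, a set $I$ of at least $16m/\ell$ indices satisfying (i) and (iii), and numbers $u_j$ $(j\in I)$. None of these involves $F$.

There are at most $\binom{Km+J}{J}\le(20\ell)^J$ choices for each of $s$ and $s'$. So the number of possible data is at most
$$2^{14m}(20\ell)^{2J}(2R+2)^J\le2^{14m}\ell^{7J}\le2^{15m},$$
because $3K\log_2\ell\le\ell$.

By (i) the intervals $(s_j,s_j+\ell]$, $j\in I$, are disjoint. Their union $I^*$ has at least $16m$ elements. Condition on the values of $F$ at all windows other than $Y_t$, $t\in I^*$. By (iii) this determines $x'$. Since the windows of $y$ are different, each remaining bit $F(Y_t)$ is added in the recursion for $x$ at time $t$ only. Hence the $x_t$, $t\in I^*$, are conditionally independent fair bits. The equalities in (ii) thus hold for all $j\in I$ with probability at most $2^{-16m}$.

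Summing over the data and both values of $K$, we find that $F$ fails with probability at most $2\cdot2^{-m}<1$.
\end{proof}

For each $k$ fix such an $F$. Let $\Phi_k$ be the map which sends the law of $x^+$ to the law of $x$ in step $k$.

\begin{lemma}\label{lem:upper}
There are stationary laws $\mu_k$ on $\FF_2^\ZZ$ with $\mu_k=\Phi_k(\mu_{k+1})$ for all $k\ge0$, such that the process $\mathcal X$ with law $\mu_0$ satisfies (\ref{eq:upper}).
\end{lemma}

\begin{proof}
Start with independent fair bits $x^{(j)}$ and apply the steps $j-1,\dots,0$, obtaining $x^{(j-1)},\dots,x^{(0)}$. Fix $g\ge0$. Define a Markov chain by letting $G_0=g$ and giving $G_{k+1}$ the conditional law $\Bin(G_k+4m_k,p_k)$. Iterating Lemma \ref{lem:step} yields
\begin{equation}\label{eq:iter}
r_{x^{(0)}}(g)\le\EE\sup_{k\ge0}\max\{e^{-p_kG_k/12},\lambda_k(G_k)\}.
\end{equation}
The variable $G_k$ stochastically dominates $\Bin(g,P_k)$, and $G_{k+1}$ dominates $\Bin(g+m_k,P_{k+1})$. Therefore
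$$\EE e^{-p_{k+1}G_{k+1}/12}\le\gamma_k:=\exp\big(-P_{k+2}(g+m_k)/24\big).$$

Suppose that $\lambda_k(G_k)>a(g+1)/2$. Then $G_k<L_n$ for some $n\in S_k$ with $n\le g$. This forces $g\ge m_k$ and $G_k\le(1-1/K_k)P_kg$. By Chernoff's inequality the probability of this is at most $\exp(-P_kg/(2K_k^2))$, which is at most $\gamma_k$ when $g\ge m_k$.

By (\ref{c4}), $P_{k+2}(g+m_k)\ge K_{k+2}^4\,\kappa(g+1)$, so $\gamma_k\le e^{-K_k}a(g+1)$. Thus (\ref{eq:iter}) gives
\begin{equation}\label{eq:r0}
r_{x^{(0)}}(g)\le\tfrac12a(g+1)+e^{-p_0g/12}+2\sum_k\gamma_k\le\tfrac34a(g+1)+e^{-p_0g/12}.
\end{equation}

Let $j\to\infty$ along a subsequence for which the law of $x^{(k)}$ converges weakly for every $k$, and call the limit $\mu_k$. Each $\Phi_k$ is weakly continuous, since a finite block of $x$ involves only a bounded set of coordinates of $x^+$. Hence $\mu_k=\Phi_k(\mu_{k+1})$. An inequality $|\Cov(f,h)|\le r\,\Var(f)^{1/2}\Var(h)^{1/2}$ for cylinder functions passes to weak limits, and cylinder functions are dense. So (\ref{eq:r0}) holds for $\mathcal X$. Since $|\log a(n)|=o(n)$, (\ref{eq:upper}) follows.
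\end{proof}

We come to the lower bound. A \emph{tower of height $k$} is obtained by taking $x^{(k+1)}$ with law $\mu_{k+1}$ and applying the steps $k,\dots,0$ with fresh randomness. The objects of step $i$ carry the superscript $(i)$, and we identify $x^{(0)}$ with $\mathcal X$. Put $\tau_0(t)=t$ and $\tau_{i+1}=\tau^{(i)}\circ\tau_i$. The increments of $\tau_i$ are independent, $\{0,1\}$-valued, with mean $P_i$. Moreover $\tau_i$ is independent of $(x^{(i)},y^{(i)},\omega^{(i)})$. Repeated use of the observation before Lemma \ref{lem:step} shows that the process
\begin{equation}\label{eq:stat}
t\longmapsto\Big(X_t,\ \big(z^{(k)}_{\tau_k(t)+s}\big)_{s\in\ZZ}\Big)
\end{equation}
is stationary.

Consider two towers of height $k$, coupled in any way, and mark the second one by primes. For $i\le k$ let $E_i(t)$ be the event that, for some $|u|\le R_i$,
$$x^{(i)}_{\tau_i(t)+s}=x'^{(i)}_{\tau'_i(t)+u+s}\qquad(1\le s\le\ell_i).$$
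Let $H_i(t,K)$ be the event that, for some $|u|\le2Km_i$,
$$y^{(i)}_{\tau_i(t)+s}=y'^{(i)}_{\tau'_i(t)+u+s}\qquad(|s|\le m_i/2).$$
Put $D_i=2\ell_i/P_i$, which is an integer.

\begin{lemma}\label{lem:pair}
Let $i\le k$, $K\in\{K_0,K_i\}$, $J=J_i(K)$ and $t\in\ZZ$. Then
\begin{equation}\label{eq:EH}
\frac1J\sum_{j=0}^{J-1}\PP\big(E_i(t+jD_i)\setminus H_i(t+jD_i,K)\big)\le\frac{101}K.
\end{equation}
If $i<k$, then also
\begin{equation}\label{eq:HE}
\PP\big(H_i(t,K_i)\setminus E_{i+1}(t)\big)\le1/K_i.
\end{equation}
\end{lemma}

\begin{proof}
Write $m=m_i$ and $\ell=\ell_i$. Move the origins of the two sets of sequences of step $i$ to $\tau_i(t)$ and $\tau'_i(t)$, respectively. This does not change the law of either set. Put $s_j=\tau_i(t+jD_i)-\tau_i(t)$, and define $s'_j$ likewise.

The increments of $s$ and of $s'$ are binomial with mean $2\ell$, and $3\ell J\le Km$. By Chebyshev's inequality each of the events $\{s_J>Km\}$, $\{s'_J>Km\}$ and $\{s_{j+1}-s_j<\ell\}$ has probability at most $2/\ell\le1/K$. Together with Lemma \ref{lem:adm}, this shows that Lemma \ref{lem:code} applies outside an event of probability $4/K$.

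Suppose that it applies. The event $E_i(t+jD_i)$ is property (ii). If (iii) fails for $j$, then $Y_v=Y'_{v'}$ for some $v\in(s_j,s_j+\ell]$ and $v'\in(-m,(K+2)m]$. As $\ell\le m/2$, this window covers all positions within $m/2$ of $s_j$. So $H_i(t+jD_i,K)$ occurs, with $u=v'-(v-s_j)-s'_j$ and $|u|\le(K+2)m$. Consequently the left side of (\ref{eq:EH}) is at most
$$\frac4K+\frac1K+\frac{16m}{\ell J}\le\frac{101}K.$$

For (\ref{eq:HE}), consider the $\lfloor m/2\rfloor$ entries of $c^{(i)}$ following $\tau_i(t)$. The number of them different from $*$ is binomial with mean at least $2\ell_{i+1}$. By Chebyshev's inequality it is at least $\ell_{i+1}$ with probability at least $1-1/K_i$. In that case the first $\ell_{i+1}$ such entries are the symbols of $x^{(i+1)}$ following $\tau_{i+1}(t)$. On $H_i(t,K_i)$ they are also the symbols of $x'^{(i+1)}$ following $\tau'^{(i)}(\tau'_i(t)+u)$. This position differs from $\tau'_{i+1}(t)$ by at most $|u|\le2K_im=R_{i+1}$.
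\end{proof}

Let $\hat{\mathcal X}$ be a $\{0,1\}$-valued process with $\bar d(\mathcal X,\hat{\mathcal X})<\delta_0$. Choose a stationary coupling with $\PP(X_0\ne\hat X_0)\le\delta_0$. Adjoin a tower of height $k$ over $\mathcal X$, conditionally independent of $\hat{\mathcal X}$ given $\mathcal X$. Then $\hat{\mathcal X}$ and the process (\ref{eq:stat}) are jointly stationary.

\begin{lemma}\label{lem:list}
For each $t\in\ZZ$ there is a random set $\Lambda(t)\subset Z_k$, with at most $B$ elements and determined by $(\hat X_s)_{|s-t|\le N_k}$, which with probability at least $1-\epsilon_0$ contains every letter of $z^{(k)}$ placed within distance $m_k/2$ of $\tau_k(t)$.
\end{lemma}

\begin{proof}
Let $\mathcal G=\sigma(\hat X_0,\dots,\hat X_{N_k})$. Take a second tower which, given $\mathcal G$, is independent of the first and has the same conditional law. Then $\PP(X_s\ne X'_s)\le2\delta_0$ for $s\in[0,N_k]$.

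Let $T=\sum_{i\le k}j_iD_i$, where $j_i$ is uniform on $[0,J_i(K_i))$ for $i<k$, and $j_k$ is uniform on $[0,J_k(K_0))$. The $j_i$ are independent of each other and of everything else. Then
$$0\le T,\qquad T+\ell_0\le\sum_{i\le k}K_im_i/P_i+\ell_0\le N_k.$$
Since $\ell_0=10^{50}$, the event $E_0(T)$ fails with probability at most $2\ell_0\delta_0=2/K_0$. Apply (\ref{eq:EH}) at level $i$ conditionally on all $j_{i'}$ with $i'\ne i$, and apply (\ref{eq:HE}) conditionally on $T$. Passing through the levels $0,\dots,k$, we find that $H_k(T,K_0)$ fails with probability at most
$$\frac2{K_0}+\sum_{i<k}\frac{102}{K_i}+\frac{101}{K_0}\le\frac{307}{K_0}.$$
The same bound then holds for $H_k(t^*,K_0)$ with some fixed $t^*\in[0,N_k]$.

Let $\Lambda'$ be the set of letters of $z'^{(k)}$ placed within distance $3K_0m_k$ of $\tau'_k(t^*)$. Replace it by the empty set if it has more than $B$ elements; by Markov's inequality this has probability at most $7/K_0^2$. With probability at least $1-308/K_0\ge1-\epsilon_0$, the set $\Lambda'$ contains all letters of $z^{(k)}$ within $m_k/2$ of $\tau_k(t^*)$.

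Given $\mathcal G$, the set $\Lambda'$ is independent of the first tower. On each atom of $\mathcal G$ we may therefore replace it by one of its values without lowering the conditional probability of success. This defines $\Lambda(t^*)$. Joint stationarity gives $\Lambda(t)$ for all $t$.
\end{proof}

\begin{lemma}\label{lem:lower}
Put $c_0=\epsilon_0/(4B^2Q)$. If $\bar d(\mathcal X,\hat{\mathcal X})<\delta_0$, then
$$\alpha_{\hat{\mathcal X}}\big((1-4/K_k)n\big)\ge c_0\,a(n)\qquad(k\ge0,\ n\in S_k).$$
\end{lemma}

\begin{proof}
Write $m,L,V,\Gamma$ for $m_k,L_n,V_n,\Gamma_n$. Let $A\subset V$ be the set of $\xi^n$-components of the letters in $\Lambda(0)$. Let $A'\subset V$ be the set of $\eta^n$-components of the letters in $\Lambda(t_n)$.

Delete from $A$ every $v$ with $\PP(v\in A)>B/(\epsilon_0|V|)$. Since $|A|\le B$, there are at most $\epsilon_0|V|$ such points $v$. Treat $A'$ in the same way, and keep the names $A$ and $A'$. By (\ref{eq:V}),
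\begin{equation}\label{eq:prod}
\sum_{(v,v')\in\Gamma}\PP(v\in A)\PP(v'\in A')\le\frac{B^2}{Q\epsilon_0^2}\le\epsilon_0.
\end{equation}

Let $C$ be the event that each of the disjoint intervals $[-3m,3m]$ and $[L-3m,L+3m]$ contains exactly one marker of $z^{(k)}$, at distance at most $m/4$ from its center. Then
$$\PP(C)\ge\Big(\big(\tfrac12-\tfrac1m\big)\big(1-\tfrac1m\big)^{6m}\Big)^2>10\epsilon_0.$$
On $C$ the two markers $s<s'$ are $n$-partners. So, given $C$, the pair $(\xi_s^n,\eta_{s'}^n)$ is uniform on $\Gamma$. It lies in $A\times A'$ unless one of the following five events occurs:
\begin{itemize}
\item $\Lambda(0)$ fails, or $\Lambda(t_n)$ fails, in the sense of Lemma \ref{lem:list};
\item $\xi_s^n$ is a point excluded from $A$, or $\eta_{s'}^n$ is a point excluded from $A'$;
\item $|\tau_k(t_n)-L|>m/4$.
\end{itemize}
Each has probability at most $\epsilon_0$. For the last one this follows from Chebyshev's inequality, since $|\EE\tau_k(t_n)-L|\le1$ and $\Var\tau_k(t_n)\le n\le m^{3/2}$. Hence $\EE|\Gamma\cap(A\times A')|\ge5\epsilon_0$.

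Put $\psi_v=|\{v'\in A':(v,v')\in\Gamma\}|\le B$ and $\Delta_v=\PP(v\in A\,|\,A')-\PP(v\in A)$. Subtracting (\ref{eq:prod}), we get
$$4\epsilon_0\le\sum_v\Cov(1_A(v),\psi_v)=\EE\sum_v\Delta_v\psi_v\le B|V|^{1/2}\,\EE\Big(\sum_v\Delta_v^2\Big)^{1/2}.$$
Let $\alpha=\alpha(\sigma(A),\sigma(A'))$. For fixed signs $\sigma_v=\pm1$ the variable $f=\sum_v\sigma_v1_A(v)$ is bounded by $B$. Therefore
$$\EE\Big|\sum_v\sigma_v\Delta_v\Big|=\Cov\Big(f,\ \operatorname{sign}\sum_v\sigma_v\Delta_v\Big)\le4B\alpha.$$
Averaging over the signs and using Khintchine's inequality gives $\EE(\sum_v\Delta_v^2)^{1/2}\le8B\alpha$. With (\ref{eq:V}) we conclude that
$$\alpha\ge\frac{\epsilon_0}{2B^2|V|^{1/2}}\ge c_0\,a(n).$$

Finally, $A$ is determined by $(\hat X_t)_{t\le N_k}$ and $A'$ by $(\hat X_t)_{t\ge t_n-N_k}$. By (\ref{c2}), the integer $t_n-2N_k$ is at least $(1-4/K_k)n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
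Choose the parameters by the corresponding part of Lemma \ref{lem:par}, and take $\mathcal X$ from Lemma \ref{lem:upper}. Then (\ref{eq:upper}) holds.

Let $\mathcal U$ have a $\{0,1\}$-valued factor at $\bar d$-distance less than $\delta_0$ from $\mathcal X$. The function defining this factor can be approximated in probability by $\{0,1\}$-valued functions of finitely many coordinates. So for some $w$ there is a process $\hat X_t=\hat f(U_{t-w},\dots,U_{t+w})$ with $\bar d(\mathcal X,\hat{\mathcal X})<\delta_0$. Clearly $\alpha_{\mathcal U}(n)\ge\alpha_{\hat{\mathcal X}}(n+2w)$. By Lemma \ref{lem:lower},
\begin{equation}\label{eq:final}
\alpha_{\mathcal U}(n)\ge c_0\,a(n')\quad\text{whenever }n'\in S_k\text{ and }n+2w\le(1-4/K_k)n'.
\end{equation}

In case (a), let $n'$ be the largest element of $\bigcup_kS_k$ not exceeding $(1+\epsilon)n$. As $n\to\infty$, we have $n'/n\to1+\epsilon$ and the corresponding $k$ tends to infinity. So (\ref{eq:final}) applies for all large $n$ and gives (\ref{eq:lower}).

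In case (b), take $n'=n_k$ and $n=\lfloor(1-4/K_k)n_k\rfloor-2w$. Then $n_k/n\to1$, so (\ref{eq:final}) gives (\ref{eq:lower}) for all large $k$. Moreover $\kappa(n_k)\le(n_k/n)\kappa(n)$ and $\kappa(n)\to\infty$. Hence $c_0\,a(n_k)\ge a(n)^{1+\epsilon}$ for all large $k$.
\end{proof}

\begin{remark}
The assumption $\theta<1$ in part (a) is used only in Lemma \ref{lem:par}, where one code has to carry the letters for all distances up to those served by the next code. We do not know whether (a) holds for every subexponential rate. No attempt has been made to obtain good values for $c_0$ and $\delta_0$.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
A \emph{test of size $s\ge1$} is a list of $s$ linearly independent vectors $v=(v_0,\dots,v_m)\in\FF_2^{m+1}$. We say that $b=(b_0,\dots,b_m)$ \emph{passes} the test if $\sum_iv_ib_i\ne0$ for at least half of its vectors.

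If the $b_i$ are independent and uniform on $\FF_2^{20}$, then so are these $s$ sums. The test is then failed with probability at most $2^s2^{-10s}$. Since $\sum_{s\ge1}2^{7s}2^{-9s}<1$, for any family containing at most $2^{7s}$ tests of each size $s$ there is a $b$ which passes all of them.

For a sequence $\chi\in\FF_2^\ZZ$ write $\chi[j]=(\chi_j,\dots,\chi_{j+m})$. We use the following family.
\begin{description}
\item[(I)] For each $6m$-periodic $\chi$ such that $\chi[1],\dots,\chi[5m]$ span $\FF_2^{m+1}$, take one basis among these vectors. This gives at most $2^{6m}$ tests, all of size $m+1$.

\item[(II)] Let $\psi\in\FF_2^\ZZ$ be nonzero and annihilated by a nonzero polynomial of degree at most $m$ in the shift. Let $s$ be the degree of its minimal polynomial $q$, and take $\psi[1],\dots,\psi[s]$.

The shift is invertible, so $q(0)\ne0$, and a sequence annihilated by $q$ is determined by any $s$ consecutive entries. Hence there are at most $4^s$ such lists of size $s$. They are tests. Indeed, a linear relation would give a nonzero polynomial of degree less than $s$ which maps $\psi$ to a sequence with $m+1$ consecutive zeros. That sequence is annihilated by $q$, so it vanishes, contradicting minimality.

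\item[(III)] Let $s\le m+1$. If $\psi_0=1$ and $\psi_t=0$ for $t>0$, take $\psi[1-s],\dots,\psi[0]$. If $\psi_0=1$ and $\psi_t=0$ for $t<0$, take $\psi[-m],\dots,\psi[s-1-m]$. These lists are triangular, hence independent. There are at most $2^s$ of size $s$.
\end{description}
Altogether there are at most $2^{6s}+4^s+2^s\le2^{7s}$ tests of size $s$. Fix a $b$ which passes all of them.

Let $\chi\ne0$ be $6m$-periodic, and call $j$ \emph{active} if $\sum_i\chi_{j+i}b_i\ne0$. We claim that for every $g\ge0$
\begin{equation}\label{eq:active}
[1,5m+g]\ \text{contains at least}\ \tfrac12\min(m,g)\ \text{active indices}.
\end{equation}
If $\chi[1],\dots,\chi[5m]$ span $\FF_2^{m+1}$, this follows from (I).

Otherwise there is a nonzero vector $(q_0,\dots,q_m)$ with $\sum_iq_i\chi_{j+i}=0$ for $j\in[1,5m]$. Let $i_0$ and $i_1$ be the first and last indices with $q_i\ne0$. This recurrence can be solved in both directions, so the restriction of $\chi$ to $[1+i_0,5m+i_1]$ extends to a solution $\psi$ on $\ZZ$. In particular $\chi=\psi$ on $[m+1,5m]$.

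Suppose that $\psi\ne0$, with minimal polynomial of degree $s\le m$. We have $\chi[j]=\psi[j]$ for $j\in[m+1,4m]$. Any $s$ consecutive ones among these vectors form a test of type (II), for a shift of $\psi$. So at least $\lfloor3m/s\rfloor s/2\ge m$ of these indices are active.

Suppose that $\psi=0$. Then $\chi$ vanishes on $[m+1,5m]$. Let $u\le v$ be the first and last nonzero positions of $\chi$ in $(-m,m]$. If $v\ge1$, then $\chi[1],\dots,\chi[v]$ is a test of type (III). If $s=\min(m+1,g-u+1)\ge1$, then so is $\chi[u+5m],\dots,\chi[u+5m+s-1]$. The two index sets are disjoint and lie in $[1,5m+g]$. Because $v\ge u$, their total size is at least $\min(m,g)$. This proves (\ref{eq:active}).

Taking $g=m$ in (\ref{eq:active}) shows that every period contains at least $m/2$ active indices. Write a general $g$ as $6mh+g'$ with $h\ge0$ and $0\le g'<6m$. Then $[1,5m+g]$ contains at least $hm/2+\min(m,g')/2\ge g/12$ active indices.
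\end{proof}

\end{document}
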